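# Internal Regret in Horse Race Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized internal regret of Stoltz and Lugosi (2005) compares the wealth of an investment strategy with the wealth obtained by passing all its portfolios through the best fixed stochastic matrix. This paper determines its minimax value in horse race markets, that is, for probability assignment under the logarithmic loss. With $N$ horses and $n$ races the value is
$$\max\left\{\frac{N-1}{2},\ \frac14\left\lfloor\frac{N^2}{4}\right\rfloor\right\}\ln n+O(\ln\ln n).$$
To first order, internal regret therefore costs no more than external regret if and only if there are at most seven horses. The extra cost in larger fields is caused by long shots. Our strategy has regret at most $\frac{N-1}{2}\ln n+O(\ln\ln n)$ whenever every horse wins a fixed fraction of the races.

## 1. Introduction

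The horse race of Kelly (1956), in which exactly one asset pays off in each period, is the basic example of a market. It links sequential investment with probability assignment and data compression. It also settles the problem, posed by Cover (1991), of competing with the best constantly rebalanced portfolio. Ordentlich and Cover (1998) show that horse races are the hardest markets for this *external regret*, whose minimax value is $\frac{N-1}{2}\ln n+O(1)$. Each free parameter of the competitor costs $\frac12\ln n$.

Stoltz and Lugosi (2005) bring the *internal regret* of Foster and Vohra (1999) to portfolio selection. In their most demanding definition, the competitor applies a fixed linear map of the simplex to the investor's own portfolios. These maps have $N(N-1)$ parameters, and Stoltz and Lugosi bound the regret by $N(N-1)\ln(n+1)+1$ in all markets. We ask how many of these parameters have to be paid for in a horse race. In other words, what does it cost a probability forecaster to make sure that no fixed noisy channel improves its forecasts?

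The answer is not given by counting parameters. With at most seven horses the cost is, to first order, that of the external regret. From eight horses on it is larger, and close to $(N^2/16)\ln n$. The hard markets have about $N/2$ favorites and $N/2$ long shots, and each long shot wins about $\sqrt n$ races.

We know of no published bounds for this problem better than the two quoted above. Regret against linear maps has been studied mostly in settings where it grows as $\sqrt n$, see Blum and Mansour (2007), Gordon, Greenwald, and Marks (2008), Ito (2020), and Anagnostides, Farina, Fishelson, Luo, and Schneider (2026). For the logarithmic loss, Luo, Senapati, and Sharan (2025) consider randomized binary forecasts and arbitrary maps, and obtain regret of order $n^{1/3}$ up to logarithmic factors. Chernov, Kalnishkan, Zhdanov, and Vovk (2010) compete with countably many experts whose advice depends continuously on the forecast.

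Section 2 describes horse races and their external regret, and Section 3 states the main result. The lower bound is proved in Section 4. Section 5 presents a strategy that attains it. Its analysis rests on a covering lemma for stochastic matrices, which is proved in Section 6.

## 2. Horse races: external regret

Let $\mathcal X$ be the probability simplex in $\mathbb R^N$, $N\ge2$, with vertices $\mathbf e_1,\dots,\mathbf e_N$. In a *horse race market* the market vector of period $t$ is a positive multiple of $\mathbf e_{y_t}$, where $y_t\in\{1,\dots,N\}$ is the winner of race $t$. The multiples cancel in all wealth ratios, so we take them equal to one.

A strategy $P$ chooses a portfolio $\mathbf P_t=(P_{1,t},\dots,P_{N,t})\in\mathcal X$ as a function of $y_1,\dots,y_{t-1}$ and of the horizon $n$. Its final wealth is $W_n=\prod_{t=1}^nP_{y_t,t}$. Every regret is taken to be infinite if $W_n=0$. The minimax external regret satisfies
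$$\inf_P\ \max_{y_1,\dots,y_n}\ \max_{\mathbf B\in\mathcal X}\ \sum_{t=1}^n\ln\frac{B_{y_t}}{P_{y_t,t}}=\frac{N-1}{2}\ln n+O(1),\tag{1}$$
see Shtarkov (1987), Ordentlich and Cover (1998), and Xie and Barron (2000).

Throughout, $N$ is fixed and $n$ exceeds a threshold depending only on $N$. The letter $C$ denotes a positive constant that depends only on $N$ and may change at each occurrence. We write $\mathbf 1$ for the vector of ones and $\mathrm{KL}$ for the Kullback–Leibler divergence, and we put
$$\delta=1/\ln n .$$

## 3. Horse races: internal regret

Let $\mathcal A$ be the set of column-stochastic matrices of order $N$. The regret of a strategy with respect to $\mathbf A\in\mathcal A$ is
$$R_n(\mathbf A)=\sum_{t=1}^n\ln\frac{(\mathbf A\mathbf P_t)_{y_t}}{P_{y_t,t}} .$$
Its maximum over $\mathcal A$ is the *generalized internal regret* of Stoltz and Lugosi (2005, Section 7.2). We study
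$$V_n=\inf_P\ \max_{y_1,\dots,y_n}\ \max_{\mathbf A\in\mathcal A}R_n(\mathbf A).$$
The matrix $\mathbf B\mathbf 1^\top$ maps every portfolio to $\mathbf B$, so (1) is a lower bound for $V_n$.

**Theorem 1.** For every $N\ge2$,
$$V_n=\kappa_N\ln n+O(\ln\ln n),\qquad\text{where}\quad\kappa_N=\max\left\{\frac{N-1}{2},\ \frac14\left\lfloor\frac{N^2}{4}\right\rfloor\right\}.$$

The lower bound follows from (1) when $N\le7$, and from Theorem 2 with $k=\lfloor N/2\rfloor$ when $N\ge8$. The upper bound is part of Theorem 3. Table I gives some values.

*Table I. Coefficients of $\ln n$.*

| $N$ | 2 | 4 | 6 | 7 | 8 | 9 | 10 | 20 |
|---|---|---|---|---|---|---|---|---|
| External regret | 0.5 | 1.5 | 2.5 | 3 | 3.5 | 4 | 4.5 | 9.5 |
| Internal regret, $\kappa_N$ | 0.5 | 1.5 | 2.5 | 3 | 4 | 5 | 6.25 | 25 |
| Bound of Stoltz and Lugosi | 2 | 12 | 30 | 42 | 56 | 72 | 90 | 380 |

*Example 1. (Long shots are expensive.)* This informal example explains the second term of $\kappa_N$. Take $k$ favorites and $N-k$ long shots, and divide time into $k$ regimes with a different leading favorite in each. A good strategy must follow the leader, so its bets on the favorites reveal the current regime.

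A matrix can use this information by moving a fraction $\eta$ of these bets to the long shots, in proportions that depend on the favorite. Doing so disturbs the bets on the favorites, at a cost of order $n\eta^2$. Hence $\eta$ can be about $n^{-1/2}$. If the long shots win with probabilities of this order, the matrix can fit all these probabilities in every regime. The strategy has to learn each of the $k(N-k)$ probabilities from about $\sqrt n$ wins, and pays $\frac12\ln\sqrt n$ for each.

## 4. A market with large internal regret

To turn Example 1 into a proof, we must show that the strategy cannot arrange its bets on the favorites so as to make the disturbance costly. This is Step 1 below. Step 2 reduces the rest to the classical mutual information bound of universal coding, as in Davisson, McEliece, Pursley, and Wallace (1981). The information inequalities used may be found in Cover and Thomas (2006).

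**Theorem 2.** Let $2\le k\le N-1$. For every strategy there is a sequence of winners on which
$$\max_{\mathbf A\in\mathcal A}R_n(\mathbf A)\ge\frac{k(N-k)}{4}\ln n-C\ln\ln n .$$

*Proof.* Let $V\ge0$ be the worst-case generalized internal regret of the strategy. We may assume that $V\le N^2\ln n$, so that all its bets are positive. For any $\mathbf A$ and $\mathbf P$, some horse $y$ satisfies $(\mathbf A\mathbf P)_y\ge P_y$. Any initial sequence of winners can therefore be completed without decreasing the regret with respect to $\mathbf A$. Hence, on every sequence,
$$R_t(\mathbf A)\le V\qquad\text{for all }t\le n\text{ and }\mathbf A\in\mathcal A.\tag{2}$$

*The market.* Horses $1,\dots,k$ are the favorites. Set
$$\lambda=\frac1{\sqrt n},\qquad\eta=\frac{\delta\lambda}{(k-1)(1-\delta)},\qquad c=\frac1{8N^2},\qquad\mathbf r^i=\frac12\mathbf e_i+\frac1{2k}\sum_{l\le k}\mathbf e_l\quad(i\le k).$$
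Draw the numbers $\theta^i_j$, $i\le k<j$, independently and uniformly from $[2c,3c]$, and let $\bar\theta_j=\frac1k\sum_i\theta^i_j$. Define matrices $\mathbf J$ and $\mathbf T$ by
$$\mathbf J\mathbf e_l=\mathbf e_l,\qquad\mathbf T\mathbf e_l=\sum_{j>k}(2\theta^l_j-\bar\theta_j)(\mathbf e_j-\mathbf e_1)\qquad\text{for }l\le k,$$
and by $\mathbf J\mathbf e_j=\mathbf e_1$ and $\mathbf T\mathbf e_j=\mathbf T\mathbf e_1$ for $j>k$. Thus $\mathbf J$ merges the long shots with horse 1, and $\mathbf T\mathbf J=\mathbf T$, $\mathbf J\mathbf T=0$.

There are $k$ regimes of $n_0=\lfloor n/k\rfloor$ races each. Given $\theta$, the winners are independent, and in regime $i$ they have distribution
$$\mathbf q^i=\mathbf r^i+\eta\,\mathbf T\mathbf r^i=\mathbf r^i+\eta\sum_{j>k}\theta^i_j(\mathbf e_j-\mathbf e_1).$$
Each favorite has probability at least $1/(4k)$, and the long shots have total probability at most $\eta\le\lambda$.

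Let $F_i(\mathbf A)$ be the expectation, given $\theta$, of the regret with respect to $\mathbf A$ accumulated during regime $i$. It is concave in $\mathbf A$, and by (2),
$$F_1(\mathbf A)+\dots+F_i(\mathbf A)\le V\qquad\text{for all }i\le k.\tag{3}$$

*Step 1: small shifts towards the favorites lose little.* For a distribution $\mathbf b$ on the favorites, let $\mathbf S_{\mathbf b}=(1-\lambda)\mathbf I+\lambda\mathbf b\mathbf 1^\top$. We claim that
$$F_i(\mathbf S_{\mathbf b})\ge-C(V+1).\tag{4}$$

Consider a race of regime $i$ with portfolio $\mathbf P$, and write $\mathbf q=\mathbf q^i$. For $l\le k$, the expected regret in this race with respect to $\mathbf S_{\mathbf e_l}$ is
$$f_l=\ln(1-\lambda)+q_l\ln\Big(1+\frac{\lambda}{(1-\lambda)P_l}\Big)\ge\ln(1-\lambda)+q_l\ln\Big(1+\frac\lambda{P_l}\Big).$$
The function $p\mapsto\ln(1+\lambda/p)$ is convex. Its tangent at $q_l$ gives
$$q_l^2\ln\Big(1+\frac\lambda{P_l}\Big)\ge q_l^2\ln\Big(1+\frac\lambda{q_l}\Big)-\frac{\lambda q_l}{q_l+\lambda}(P_l-q_l)\ge\lambda(2q_l-P_l)-C\lambda^2 .$$
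It follows that
$$\sum_{l\le k}q_lf_l\ge\lambda\sum_{l\le k}(q_l-P_l)-C\lambda^2\ge-C\lambda^2 .$$
Since $n\lambda^2=1$, summing over the regime yields
$$\sum_{l\le k}q^i_l\,F_i(\mathbf S_{\mathbf e_l})\ge-C.\tag{5}$$

We now use induction on $i$. If (4) holds for all earlier regimes, then (3) gives $F_i(\mathbf S_{\mathbf e_l})\le C(V+1)$ for every $l\le k$. Together with (5) and $q^i_l\ge1/(4k)$, this proves (4) for each $\mathbf b=\mathbf e_l$. Concavity extends it to all $\mathbf b$.

*Step 2: the gain within one regime.* Let
$$\mathbf A^i=(1-\eta)\mathbf J+\eta(\mathbf r^i\mathbf 1^\top+\mathbf T).$$
This matrix is stochastic, because $2\theta^l_j-\bar\theta_j\in[c,4c]$ and $4cN\le r^i_1$. We have $\mathbf A^i\mathbf J=\mathbf A^i$ and $\mathbf J\mathbf q^i=\mathbf r^i$, and hence $\mathbf A^i\mathbf q^i=\mathbf q^i$. By the data processing inequality, the expected regret with respect to $\mathbf A^i$ in a race of regime $i$ is
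$$\mathrm{KL}(\mathbf q^i\|\mathbf P)-\mathrm{KL}(\mathbf A^i\mathbf J\mathbf q^i\|\mathbf A^i\mathbf J\mathbf P)\ \ge\ \mathrm{KL}(\mathbf q^i\|\mathbf P)-\mathrm{KL}(\mathbf J\mathbf q^i\|\mathbf J\mathbf P)\ =\ \mathrm{KL}(\mathbf q^i\|\widetilde{\mathbf P}).$$
Here $\widetilde P_y=r^i_y$ for $2\le y\le k$, and $\widetilde P_y=r^i_1P_y/(\mathbf J\mathbf P)_1$ for the other horses. The probability vector $\widetilde{\mathbf P}$ is a function of the past winners only.

Condition on the winners of the earlier regimes, which are independent of $\theta^i$. By the chain rule, the expected sum of these divergences over regime $i$ is the divergence of $(\mathbf q^i)^{\otimes n_0}$ from a distribution that does not depend on $\theta^i$. Its average over $\theta^i$ is at least the mutual information between $\theta^i$ and the winners of regime $i$.

The number of wins of long shot $j$ in this regime, divided by $\eta n_0$, estimates $\theta^i_j$ with mean squared error at most $1/(\eta n_0)$. The Gaussian law maximizes differential entropy for a given second moment, so we obtain
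$$\mathbb E\,F_i(\mathbf A^i)\ge(N-k)\Big(\ln c-\frac12\ln\frac{2\pi e}{\eta n_0}\Big)\ge\frac{N-k}{4}\ln n-C\ln\ln n.\tag{6}$$

*Step 3: one matrix serves all regimes.* Let $\mathbf b^i=\frac1{k-1}\sum_{l\le k,\,l\ne i}\mathbf r^l$. By the choice of $\eta$, the vector $(1-\delta)\eta\,\mathbf r^i+\delta\lambda\,\mathbf b^i$ does not depend on $i$. Neither, therefore, does the stochastic matrix
$$\mathbf A=(1-\delta)\mathbf A^i+\delta\,\mathbf S_{\mathbf b^i}.$$
By (3), concavity, and (4),
$$V\ge\sum_{i\le k}F_i(\mathbf A)\ge(1-\delta)\sum_{i\le k}F_i(\mathbf A^i)-C\delta(V+1).$$
We average over $\theta$ and apply (6). Since $\delta\ln n=1$ and $\delta V\le N^2$, the theorem follows. ∎

## 5. A strategy with small internal regret

A matrix can gain on a well-designed strategy only if it almost fixes the portfolios that the strategy has played. It is then enough to approximate each matrix on the vectors that it almost fixes. This takes far fewer matrices than approximating it on the whole simplex.

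### 5.1. Almost invariant vectors

A *generator* of order $m\le N$ is an $m\times m$ matrix $\mathbf L$ with positive off-diagonal entries and zero column sums. We regard $L_{ji}$ as the rate at which a continuous-time Markov chain jumps from $i$ to $j$. Let $\varepsilon(\mathbf L)=\max_i|L_{ii}|$ be the largest exit rate, and define
$$K(\mathbf L)=\Big\{\mathbf v\in[0,n]^m:\ |(\mathbf L\mathbf v)_i|\le\sqrt{v_i}+1/\varepsilon(\mathbf L)\ \text{ for all }i\Big\}.$$
For $m=1$ we set $K(0)=[0,n]$. The set $K(\mathbf L)$ is compact and convex. One may think of $v_i$ as an expected number of wins and of $\sqrt{v_i}$ as its natural fluctuation.

Let $\mathcal F$ be the set of matrices in $\mathcal A$ whose entries are positive multiples of $1/n$, so that $|\mathcal F|\le n^{N^2}$. For $\mathbf A\in\mathcal F$, the matrix $\mathbf A-\mathbf I$ is a generator with exit rates at most 1. For $h\ge1$, let
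$$\mathcal F_h=\big\{\mathbf A\in\mathcal F:\ K(\mathbf A-\mathbf I)\cap[n/h,n]^N\ne\emptyset\big\}.$$
The vector $\mathbf 1/N$ always belongs to $K(\mathbf A-\mathbf I)$. Hence $\mathcal F_h=\mathcal F$ for $h\ge Nn$. Finally, put $\beta_N=(N-2)(N-3)/4$.

**Lemma 1.** For every $h\ge1$, the set $\mathcal F_h$ can be partitioned into at most
$$(\ln n)^C\min\big\{n^{\kappa_N},\ n^{(N-1)/2}h^{\beta_N}\big\}$$
classes with the following property. If $\mathbf A$ and $\mathbf A'$ are in the same class and $\mathbf L=\mathbf A-\mathbf I$, $\mathbf L'=\mathbf A'-\mathbf I$, then $|A'_{ji}-A_{ji}|\le C\delta A_{ji}$ for all $i,j$, and
$$\big|((\mathbf L'-\mathbf L)\mathbf v)_i\big|\le C\delta\big(\sqrt{v_i}+|(\mathbf L\mathbf v)_i|\big)\qquad\text{for all }\mathbf v\in K(\mathbf L)\text{ and all }i.\tag{7}$$

The proof is given in Section 6.

### 5.2. The strategy and its performance

We use the generalized buy-and-hold construction of Stoltz and Lugosi (2005), with nonlinear modifications as in Stoltz and Lugosi (2007) and Chernov, Kalnishkan, Zhdanov, and Vovk (2010). Take finitely many continuous maps $g:\mathcal X\to\mathcal X$, with positive weights $\pi_g$ summing to one, and let $W^g_t=\prod_{s\le t}g(\mathbf P_s)_{y_s}$. By Brouwer's theorem we can choose $\mathbf P_t$ such that
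$$\mathbf P_t=\frac{\sum_g\pi_gW^g_{t-1}\,g(\mathbf P_t)}{\sum_g\pi_gW^g_{t-1}} .$$
The product defining $W_n$ then telescopes to $\sum_g\pi_gW^g_n$, so that
$$\ln(W^g_n/W_n)\le\ln(1/\pi_g)\qquad\text{for every }g.\tag{8}$$

Our strategy uses four groups of maps, each of total weight $1/4$.

1. For each power of two $h\in[1,2Nn]$ and each class of $\mathcal F_h$, the map $\mathbf P\mapsto\mathbf A'\mathbf P$, where $\mathbf A'$ is a fixed representative of the class.
2. For each $\mathbf A\in\mathcal F$, the map with $g(\mathbf P)_y\propto\sqrt{P_y\,(\mathbf A\mathbf P)_y}$.
3. For each horse $j$, the map that doubles $P_j$ and renormalizes.
4. For each pair $\mathbf A,\mathbf A'\in\mathcal F$, the map with $g(\mathbf P)_y\propto P_y\big((\mathbf A\mathbf P)_y/(\mathbf A'\mathbf P)_y\big)^{1/\delta}$.

In the first group the weight is split equally among the values of $h$ with $\mathcal F_h\ne\emptyset$, and then equally among the classes. In the other groups it is uniform, so that $\ln(1/\pi_g)\le C\ln n$ there. All the maps are continuous because $(\mathbf A\mathbf P)_y\ge1/n$ for $\mathbf A\in\mathcal F$. The first group keeps all bets positive.

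The last three groups serve only as tests. They force inequalities that would hold with high probability if $y_t$ were drawn from $\mathbf P_t$. This is the idea of defensive forecasting, see Vovk, Takemura, and Shafer (2005). The second group adapts the Hellinger affinity argument of Barron and Cover (1991).

**Theorem 3.** Let $n_{\min}$ be the smallest number of races won by any horse. On every sequence of winners, the above strategy satisfies
$$\max_{\mathbf A\in\mathcal A}R_n(\mathbf A)\le\min\left\{\kappa_N\ln n,\ \ \frac{N-1}{2}\ln n+\beta_N\ln\frac{n}{1+n_{\min}}\right\}+C\ln\ln n .$$

*Proof.* Given a matrix in $\mathcal A$, replace each entry $x$ by $(\lfloor(n-N)x\rfloor+1)/n$, and then increase one entry of each column to make its sum one. The result lies in $\mathcal F$ and is entrywise at least $1-N/n$ times the original. Thus $\max_{\mathcal A}R_n\le\max_{\mathcal F}R_n+2N$, and it suffices to bound $R_n(\mathbf A)$ for $\mathbf A\in\mathcal F$ with $R_n(\mathbf A)\ge0$. Fix such a matrix and write
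$$\mathbf L=\mathbf A-\mathbf I,\qquad\mathbf Q_t=\mathbf A\mathbf P_t,\qquad D_t=\frac1n+\sum_y\big(\sqrt{P_{y,t}}-\sqrt{Q_{y,t}}\big)^2 .$$

*Step 1: the portfolios are almost invariant.* For the map $g$ of the second group associated with $\mathbf A$, the normalizing constant at time $t$ is $1-(D_t-1/n)/2$. Therefore
$$\ln\frac{W^g_n}{W_n}\ge\frac12R_n(\mathbf A)+\frac12\Big(\sum_{t=1}^nD_t-1\Big),$$
and (8) gives
$$\sum_{t=1}^nD_t\le C\ln n.\tag{9}$$
Moreover,
$$|Q_{y,t}-P_{y,t}|\le\sqrt{D_t}\big(\sqrt{P_{y,t}}+\sqrt{Q_{y,t}}\big)\le2\sqrt{D_tP_{y,t}}+D_t.\tag{10}$$
Since $D_t\ge1/n$ and $\varepsilon(\mathbf L)\le1$, this shows that
$$\mathbf P_t/(4D_t)\in K(\mathbf L)\qquad\text{for every }t.\tag{11}$$

*Step 2: the choice of a representative.* By (11) and convexity, $K(\mathbf L)$ contains $\sum_t\mathbf P_t\big/\big(4\sum_tD_t\big)$. Applying (8) to the third group gives, for every horse $j$,
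$$\sum_tP_{j,t}\ge\sum_t\ln(1+P_{j,t})\ge n_{\min}\ln2-\ln(4N).$$
Recall that $\mathbf 1/N\in K(\mathbf L)$ as well. By (9), one of these two elements of $K(\mathbf L)$ has all its components at least $(1+n_{\min})/(C\ln n)$.

Let $h\ge1$ be the smallest power of two with $\mathbf A\in\mathcal F_h$. Then $h\le2Nn$ and $h\le Cn\ln n/(1+n_{\min})$. Let $\mathbf A'$ be the representative of the class of $\mathbf A$ in $\mathcal F_h$. By (8) and Lemma 1, $R_n(\mathbf A')$ obeys the bound stated in the theorem.

*Step 3: the representative does almost as well as $\mathbf A$.* Fix $t$, drop it from the notation, and put $r_y=(\mathbf A'\mathbf P)_y/Q_y-1$. Then $\sum_yQ_yr_y=0$, and $|r_y|\le C\delta$ by Lemma 1. We claim that
$$\big(\sqrt{P_y}+\sqrt{Q_y}\big)|r_y|\le C\delta\sqrt D.\tag{12}$$
If $Q_y\le D$, this holds because $\sqrt{P_y}+\sqrt{Q_y}\le3\sqrt D$. If $Q_y>D$, then $\sqrt{P_y}\le2\sqrt{Q_y}$. In this case we apply (7) to the vector (11) and use (10) to get
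$$Q_y|r_y|\le C\delta\big(\sqrt{DP_y}+|Q_y-P_y|\big)\le C\delta\sqrt{DQ_y},$$
which again gives (12).

By (10) and (12),
$$\Big|\sum_yP_yr_y\Big|=\Big|\sum_y(P_y-Q_y)r_y\Big|\le C\delta D,\qquad\sum_yP_yr_y^2\le C\delta^2D .$$
For $|r|\le C\delta$, Taylor's formula gives $(1+r)^{-1/\delta}\le1-r/\delta+Cr^2/\delta^2$. Hence the map of the fourth group associated with $(\mathbf A,\mathbf A')$ has normalizing constant
$$\sum_yP_y(1+r_y)^{-1/\delta}\le1+CD .$$
Inequality (8) for this map yields
$$\frac{R_n(\mathbf A)-R_n(\mathbf A')}{\delta}\le C\ln n+C\sum_{t=1}^nD_t\le C\ln n .$$
Thus $R_n(\mathbf A)\le R_n(\mathbf A')+C$, and the theorem follows from Step 2. ∎

*Remark.* If every horse wins at least $n/(\ln n)^a$ races for a fixed $a$, the bound becomes $\frac{N-1}{2}\ln n+O(\ln\ln n)$, whatever the number of horses. So the long shots in the proof of Theorem 2 cannot be dispensed with.

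*Remark.* Our aim is the minimax value for fixed $N$. The strategy uses $n^{O(N^2)}$ maps and a nonlinear fixed point, and we make no claim of computational efficiency. We have not optimized the dependence of the $\ln\ln n$ term on $N$.

## 6. Counting the linear modifications

We now prove Lemma 1 by removing the states of the Markov chain one at a time, the fastest first. The rates out of the removed state need only be known to relative precision $\delta$. Certain linear combinations of the rates into it must be known more precisely, and we count these by estimating widths.

### 6.1. Elimination of the fastest state

We use the state reduction of Grassmann, Taksar, and Heyman (1985). Let $\mathbf L$ be a generator of order $m\ge2$ whose first state has the largest exit rate $\varepsilon=\varepsilon(\mathbf L)$. Write
$$\mathbf L=\begin{pmatrix}-\varepsilon&\mathbf a^\top\\ \varepsilon\mathbf b&\mathbf M\end{pmatrix},\qquad\overline{\mathbf L}=\mathbf M+\mathbf b\mathbf a^\top .$$
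Here $\mathbf a$ and $\mathbf b$ are indexed by $2,\dots,m$, the vector $\mathbf b$ is a probability vector, and $0<a_i\le\varepsilon$. The matrix $\overline{\mathbf L}$ is a generator on $\{2,\dots,m\}$. Its off-diagonal entries are at least those of $\mathbf L$, and $\varepsilon(\overline{\mathbf L})\le\varepsilon$. With $\bar{\mathbf v}=(v_2,\dots,v_m)$, we have
$$(\overline{\mathbf L}\bar{\mathbf v})_i=(\mathbf L\mathbf v)_i+b_i(\mathbf L\mathbf v)_1,\qquad i\ge2.\tag{13}$$

Call a generator *sorted* if it has order one, or if its first state has the largest exit rate and $\overline{\mathbf L}$ is sorted. Every generator can be sorted by permuting its states. The exit rates of the successively eliminated states are the *pivots* $\varepsilon_1\ge\dots\ge\varepsilon_{m-1}$, and we put
$$s_j=1+\varepsilon_j\sqrt n .$$

**Lemma 2.** Let $\mathbf L$ be sorted, of order $m\ge2$. Let $\mathbf v\in K(\mathbf L)$ and $\rho_i=\sqrt{v_i}+1/\varepsilon$. Then
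$$\mathbf a\cdot\bar{\mathbf v}\le\varepsilon\rho_1^2,\qquad b_i\rho_1\le2\rho_i,\qquad|(\overline{\mathbf L}\bar{\mathbf v})_i|\le3\rho_i\qquad(i\ge2).$$
In particular, $\bar{\mathbf v}/9\in K(\overline{\mathbf L})$.

*Proof.* The flow into any state $i$ satisfies
$$\sum_{l\ne i}L_{il}v_l=|L_{ii}|v_i+(\mathbf L\mathbf v)_i\le\varepsilon v_i+\rho_i\le\varepsilon\rho_i^2 .$$
For $i=1$ this is the first claim. For $i\ge2$ it gives $b_iv_1\le\rho_i^2$. Hence $b_i\sqrt{v_1}\le\rho_i$, which implies the second claim. The third then follows from (13). The last assertion follows from the third and $\varepsilon(\overline{\mathbf L})\le\varepsilon$. ∎

### 6.2. The flows into the fastest state

For a compact set $U\subset\mathbb R^p$, the *width* $d_r(U)$ is the infimum of the numbers $d$ such that $U$ lies within Euclidean distance $d$ of a linear subspace of dimension at most $r$. It is nonincreasing in $r$. We consider the set of normalized flows into the first state,
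$$U(\mathbf L)=\left\{\frac{(a_2v_2,\dots,a_mv_m)}{\sqrt{v_1}+1/\varepsilon_1}:\ \mathbf v\in K(\mathbf L)\right\}.$$

**Lemma 3.** Let $\mathbf L$ be sorted, of order $m\ge2$, and let $\sigma=1+\varepsilon_1\max_{\mathbf v\in K(\mathbf L)}\sqrt{v_1}$. The widths of $U(\mathbf L)$ satisfy
$$d_0\le\sigma,\qquad d_1\le C\,\frac{s_1}{\sigma},\qquad d_{m-j}\le C\sqrt{\frac{\varepsilon_1}{\varepsilon_j}}\quad\text{for }2\le j\le m-1 .$$

*Proof.* We prove this for every real $n>0$. Replacing $\mathbf L,\mathbf v,n$ by $\mathbf L/\varepsilon_1,\ \varepsilon_1^2\mathbf v,\ \varepsilon_1^2n$ changes neither $U(\mathbf L)$ nor the claimed bounds, so we may assume that $\varepsilon_1=1$. We bound distances in the $\ell_1$ norm, which dominates the Euclidean norm.

Fix $\mathbf v\in K(\mathbf L)$, and write $\rho=\sqrt{v_1}+1$ and $\mathbf f=(a_iv_i)_{i\ge2}$. The corresponding point of $U(\mathbf L)$ is $\mathbf f/\rho$. By Lemma 2,
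$$\|\mathbf f/\rho\|_1\le\rho\le\sigma,\tag{14}$$
which is the bound on $d_0$.

*The bound on $d_1$.* Let $\mathbf v^*$ maximize the first component over $K(\mathbf L)$. We have $v_1^*>0$, because $K(\mathbf L)$ contains all small nonnegative vectors. Put $\theta=v_1/v_1^*\le1$ and $\mathbf w=\mathbf v-\theta\mathbf v^*$, so that $w_1=0$. If $w_i\le0$, then $v_i\le\theta n$, and hence
$$|(\mathbf L\mathbf w)_i|\le\sqrt{\theta n}+1+\theta(\sqrt n+1)\le2(\sqrt{\theta n}+1).$$

For any set $T$ of states,
$$\sum_{i\in T}(\mathbf L\mathbf w)_i=\sum_{i\in T,\ l\notin T}(L_{il}w_l-L_{li}w_i).$$
We apply this to $T=\{i:w_i\le0\}$, and to the same set with state 1 removed. In both cases all the terms $L_{il}w_l$ and $-L_{li}w_i$ are nonnegative. In the first case they include $a_lw_l$ for every $l$ with $w_l>0$. In the second they include $-a_iw_i$ for every $i$ with $w_i<0$. Therefore
$$\sum_{i\ge2}a_i|w_i|\le4m(\sqrt{\theta n}+1).$$
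The distance from $\mathbf f/\rho$ to the line spanned by $(a_iv_i^*)_{i\ge2}$ is thus at most
$$4m\,\frac{\sqrt{\theta n}+1}{\sqrt{\theta v_1^*}+1}\le4m\,\frac{\sqrt n+1}{\sqrt{v_1^*}+1}=4m\,\frac{s_1}{\sigma},$$
where we used $v_1^*\le n$ and $\theta\le1$.

*The bound on $d_{m-j}$.* Let $S=\{2,\dots,j\}$ and $\mathbf G=(-\mathbf L_{SS})^{-1}$. The entry $G_{li}$ is the expected time that the chain started at $i$ spends at $l$ before leaving $S$. We first show that
$$G_{li}\le C/\varepsilon_j.\tag{15}$$
Gaussian elimination writes the leading $j\times j$ block of $-\mathbf L$ as the product of a unit lower triangular matrix, $\mathrm{diag}(\varepsilon_1,\dots,\varepsilon_j)$, and a unit upper triangular matrix. Since $\mathbf L$ is sorted, the entries of the triangular factors have modulus at most one. The entries of the inverse of the block are therefore at most $C/\varepsilon_j$. These entries are the expected occupation times before leaving $\{1,\dots,j\}$, which dominate those before leaving $S$. This proves (15).

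For $i\in S$, let $q_i=\sum_{l\in S}a_lG_{li}$. This is the probability that the chain started at $i$ leaves $S$ by a jump to state 1. Let $p_{il}$ be the probability that it visits $l$ before leaving $S$. The strong Markov property gives $G_{li}=p_{il}G_{ll}$ and $p_{il}q_l\le q_i$. With (15), this yields
$$\sum_{l\in S}q_lG_{li}\le Cq_i/\varepsilon_j.\tag{16}$$

Put $\boldsymbol\xi=\mathbf L\mathbf v$ and $E=\sum_{i\in S}q_i|\xi_i|$. Solving for the components of $\mathbf v$ in $S$ gives
$$\mathbf v_S=\sum_{l\notin S}v_l\,\mathbf G\mathbf L_{Sl}-\mathbf G\boldsymbol\xi_S.\tag{17}$$
For $l\notin S$, let $\mathbf u^l$ be the nonnegative vector equal to $\mathbf G\mathbf L_{Sl}$ on $S$, to one at $l$, and to zero elsewhere. Let $\mathbf z^l=(a_iu^l_i)_{i\ge2}$ and $\gamma_l=\|\mathbf z^l\|_1$. These do not depend on $\mathbf v$, and they satisfy $\gamma_l\ge\sum_{i\in S}q_iL_{il}$ and $\gamma_m\ge a_m>0$. From (17) and $\|\mathbf f\|_1=v_1+\xi_1$ we obtain
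$$\Big\|\mathbf f-\sum_{l\notin S}v_l\mathbf z^l\Big\|_1\le E,\qquad\Big|\sum_{l\notin S}\gamma_lv_l-v_1\Big|\le E+\rho.\tag{18}$$

Consider the subspace
$$Z=\Big\{\sum_{l\notin S}x_l\mathbf z^l:\ \sum_{l\notin S}\gamma_lx_l=x_1\Big\}.$$
It has $m-j+1$ coefficients subject to one nontrivial constraint, so $\dim Z\le m-j$. Take $x_l=v_l$ for $l\ne m$, and choose $x_m$ to satisfy the constraint. By (18), $\|(x_m-v_m)\mathbf z^m\|_1\le E+\rho$. Hence $\mathbf f$ is within distance $2E+\rho$ of $Z$.

To bound $E$, let $\mu=\sum_{i\in S}q_iv_i$. Since $q_i\le1$ and $|\xi_i|\le\sqrt{v_i}+1$, we have $E\le m(\sqrt\mu+1)$. On the other hand, (17), (16), and (18) give
$$\mu\le\frac C{\varepsilon_j}\Big(\sum_{l\notin S}\gamma_lv_l+E\Big)\le\frac C{\varepsilon_j}(\rho^2+E).$$
Hence $E^2\le C(\rho^2+E)/\varepsilon_j$, and so
$$E\le C\big(\rho/\sqrt{\varepsilon_j}+1/\varepsilon_j\big).$$
If $\rho\ge1/\sqrt{\varepsilon_j}$, it follows that $\mathbf f/\rho$ is within distance $C/\sqrt{\varepsilon_j}$ of $Z$. Otherwise the same conclusion holds by (14), since $0\in Z$. ∎

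The next lemma is the standard passage from widths to a partition.

**Lemma 4.** Let $U\subset\mathbb R^p$ be compact, with $p\le N$. The cube $[0,2]^p$ can be partitioned into at most $C\delta^{-p}\prod_{r=0}^{p-1}(1+d_r(U))$ parts such that $|(\mathbf x'-\mathbf x)\cdot\mathbf u|\le\delta$ whenever $\mathbf x,\mathbf x'$ are in the same part and $\mathbf u\in U$.

*Proof.* By the theorem of John (1948), there is a centered, possibly degenerate ellipsoid $\mathcal E$ with $\mathcal E\subset\mathrm{conv}(U\cup-U)\subset\sqrt p\,\mathcal E$. Its semi-axes $\alpha_0\ge\dots\ge\alpha_{p-1}$ satisfy $\alpha_r=d_r(\mathcal E)\le d_r(U)$. Cut $\mathbb R^p$ into boxes aligned with the axes of $\mathcal E$, with sides $\delta/(p(1+\alpha_r))$. Each box has the required property by the Cauchy–Schwarz inequality, and at most $C\delta^{-p}\prod_r(1+\alpha_r)$ boxes meet the cube. ∎

We now bound this product for $U(\mathbf L)$, assuming that $K(\mathbf L)$ meets $[n/h,n]^m$. In this case $\max\{1,s_1/\sqrt h\}\le\sigma\le s_1$. Lemma 3 gives $(1+d_0)(1+d_1)\le Cs_1$ and $1+d_1\le C\sqrt h$. For $2\le j\le m-2$ we have $d_{m-j}\le d_1\le d_0$, and therefore
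$$(1+d_{m-j})^2\le C\min\{s_1,\ \varepsilon_1/\varepsilon_j,\ h\}\le C\min\{s_1/s_j,\ h\}.$$
The last step uses $s_j\le2$ if $\varepsilon_j\sqrt n\le1$, and $\varepsilon_1/\varepsilon_j\le2s_1/s_j$ otherwise. Thus
$$\prod_{r=0}^{m-2}\big(1+d_r(U(\mathbf L))\big)\le Cs_1\prod_{j=2}^{m-2}\min\{s_1/s_j,\ h\}^{1/2}.\tag{19}$$

### 6.3. Proof of Lemma 1

Consider a family of sorted generators of order $m$, with off-diagonal entries at least $1/n$ and exit rates at most 1. Assume that $K(\mathbf L)$ meets $[n/h,n]^m$ for every member. Assume also that, for each $j$, the pivots $\varepsilon_j$ of all members agree within a factor of two.

We show by induction on $m$ that the family can be partitioned into at most
$$(\ln n)^C\prod_{i=1}^{m-1}s_i\prod_{1\le i<j\le m-2}\min\{s_i/s_j,\ h\}^{1/2}\tag{20}$$
classes such that (7) holds for every ordered pair in a class. The $s_i$ may be taken from any member. The case $m=1$ is trivial, so let $m\ge2$.

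*The partition.* By Lemma 2, the reduced generators $\overline{\mathbf L}$ form a family of the same kind, with $9h$ in place of $h$. First divide the given family into cells according to the class of $\overline{\mathbf L}$ and the integers $\lfloor\delta^{-1}\ln L_{ji}\rfloor$, $j\ne i$. There are at most $(\ln n)^C$ choices for these integers. Within a cell, corresponding entries of $\mathbf L$, of $\mathbf b$, and of $\mathbf c=\mathbf a/\varepsilon$ agree up to a factor $e^{2\delta}$.

In each cell fix a member $\mathbf L^0$. To every member $\mathbf L$ of the cell attach the point $\mathbf x=(c_i/c^0_i)_{i\ge2}\in[0,2]^{m-1}$, and subdivide the cell by applying Lemma 4 to $U(\mathbf L^0)$. By (19) and the induction hypothesis, the number of classes obtained is at most (20).

*The first row.* Let $\mathbf L,\mathbf L'$ be in the same class, let $\mathbf v\in K(\mathbf L)$, and put $\rho_i=\sqrt{v_i}+1/\varepsilon$. By Lemma 2 and the induction hypothesis applied to $\bar{\mathbf v}/9$,
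$$\big|((\overline{\mathbf L'}-\overline{\mathbf L})\bar{\mathbf v})_i\big|\le C\delta\rho_i,\qquad i\ge2.\tag{21}$$
The same holds with $\mathbf L^0$ in place of $\mathbf L'$, so that $|(\overline{\mathbf L^0}\bar{\mathbf v})_i|\le C\rho_i$.

Define $\mathbf v^0=(\mathbf c^0\cdot\bar{\mathbf v},\ \bar{\mathbf v})$. Then $(\mathbf L^0\mathbf v^0)_1=0$, and by (13), $|(\mathbf L^0\mathbf v^0)_i|\le C\rho_i$ for $i\ge2$. Also $v_1^0\le mn$, and $\varepsilon^0$ is within a factor of two of $\varepsilon$. Hence $\mathbf v^0/C\in K(\mathbf L^0)$ for a large enough $C$. Moreover, $v^0_1\le2\,\mathbf c\cdot\bar{\mathbf v}\le2\rho_1^2$ by Lemma 2. The property given by Lemma 4 therefore yields
$$\varepsilon^0\,\big|(\mathbf c'-\mathbf c)\cdot\bar{\mathbf v}\big|=\Big|\sum_{i\ge2}(x'_i-x_i)\,a^0_iv_i\Big|\le C\delta\rho_1 .$$
Since $(\mathbf L'\mathbf v)_1=(\varepsilon'/\varepsilon)(\mathbf L\mathbf v)_1+\varepsilon'(\mathbf c'-\mathbf c)\cdot\bar{\mathbf v}$, we conclude that
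$$\big|((\mathbf L'-\mathbf L)\mathbf v)_1\big|\le C\delta\rho_1.\tag{22}$$

*The other rows.* For $i\ge2$, we combine (13), (21), (22), and Lemma 2:
$$\big|((\mathbf L'-\mathbf L)\mathbf v)_i\big|\le C\delta\rho_i+|b_i'-b_i|\,\rho_1+C\delta\,b_i'\rho_1\le C\delta(\rho_i+b_i\rho_1)\le C\delta\rho_i .$$
Together with (22), this proves (7) for every $i$ with $\sqrt{v_i}\ge1/\varepsilon$.

If instead $\sqrt{v_i}<1/\varepsilon$, then $|L_{ii}|v_i\le\sqrt{v_i}$, and the entrywise agreement of $\mathbf L$ and $\mathbf L'$ is enough:
$$\big|((\mathbf L'-\mathbf L)\mathbf v)_i\big|\le C\delta\sum_l|L_{il}|v_l=C\delta\big(2|L_{ii}|v_i+(\mathbf L\mathbf v)_i\big)\le C\delta\big(\sqrt{v_i}+|(\mathbf L\mathbf v)_i|\big).$$
This completes the induction.

*The number of classes.* Divide $\mathcal F_h$ according to a permutation that sorts $\mathbf A-\mathbf I$, the integers $\lfloor\log_2\varepsilon_j\rfloor$, and the integers $\lfloor\delta^{-1}\ln A_{ji}\rfloor$ for all $i,j$. All pivots and entries lie in $[1/n,1]$, so this gives at most $(\ln n)^C$ families. The entrywise claim of the lemma holds within each family. Partition each family as above, with $m=N$.

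Bounding each minimum in (20) by $h$ gives at most $(\ln n)^Cn^{(N-1)/2}h^{\beta_N}$ classes in all. Bounding it by $s_i/s_j$ instead leaves us to maximize
$$\sum_{i=1}^{N-1}\ln s_i+\frac12\sum_{1\le i<j\le N-2}\ln\frac{s_i}{s_j}\qquad\text{subject to}\quad1+\sqrt n\ge s_1\ge\dots\ge s_{N-1}\ge1 .$$
This is a linear function of the $\ln s_i$ on a simplex, so its maximum is attained at a vertex. At a vertex, the first $l$ of the $s_i$ equal $1+\sqrt n$ and the others equal 1. The value there, divided by $\ln(1+\sqrt n)$, is $N-1$ if $l=N-1$, and
$$l+\frac{l(N-2-l)}{2}=\frac{l(N-l)}{2}\qquad\text{if }l\le N-2 .$$
In all cases it is at most $2\kappa_N$. The number of classes is therefore at most $(\ln n)^Cn^{\kappa_N}$. ∎

*Remark.* The maximizing vertices correspond to the two lower bounds. The vertex $l=N-1$ describes rapidly mixing matrices, such as the constant maps behind (1). The vertex $l=N-k$ describes the matrices of Section 4, in which the $N-k$ long shots are fast states and the $k$ favorites are almost absorbing.
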